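\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumerate}

\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{Slow Learning of Nash Equilibria in Congestion Games\\ with Heterogeneous Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider repeated non-atomic congestion games in which all players apply the discounted Hedge algorithm. If they share a sequence of learning rates of order $t^{-\alpha}$, the potential approaches its minimum at rate $T^{-(1-\alpha)}$. Krichene, Drigh\`es and Bayen asked what happens when players use different sequences. We determine how much of the rate survives. Suppose that $K\ge2$ groups use non-increasing sequences of orders $t^{-\alpha_1},\dots,t^{-\alpha_K}$, and let $\sigma=\alpha_1+\dots+\alpha_K$. We show that whenever the groups lower their rates in steps, at separated times, the worst-case rate is $T^{-(1-\sigma)}$ up to polylogarithmic factors if $\sigma<1$, and $(\log T)^{-\Theta(1)}$ if $\sigma\ge1$. In particular, two groups that have rates of order $1/\sqrt t$, and take turns halving them, can need exponentially many iterations in the number of populations to reach inverse polynomial accuracy. This happens although the potential is smooth and convex, the start is uniform, and every player has small discounted regret. The lower bound applies to every average of the iterates, and it persists for sequences whose ratio tends to one.
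\end{abstract}

\section{Introduction}

In a non-atomic congestion game, a continuum of players choose bundles of shared resources, such as paths in a road network, and each resource becomes more costly as its load grows. The Nash equilibria are the minimizers of a convex potential $V$. Because of this convexity, such games are regarded as an easy case for decentralized learning: if all players have small regret, the time average of $V$ is close to its minimum $V^\star$.

In~\cite{BEL}, Blum, Even-Dar and Ligett establish this principle for undiscounted regret. In~\cite{KDB}, Krichene, Drigh\`es and Bayen extend it to regret discounted by a decreasing sequence $(\gamma_t)$, and prove that the Hedge algorithm with learning rates $(\gamma_t)$ converges to the set of equilibria. With losses in $[0,1]$ and at most $P$ bundles per population, their Proposition~7 and the proof of their Theorem~2 bound the potential gap of the Ces\`aro mean by
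\begin{equation}\label{eq:kdb}
\frac{\log P+\frac18\sum_{t\le T}\gamma_t^2}{\sum_{t\le T}\gamma_t}.
\end{equation}
The argument adds up the regrets of the players, so it needs them to use the same sequence. The authors end by asking whether this requirement can be relaxed.

Later work gives positive answers in several settings. In~\cite{CL}, Chen and Lu prove fast convergence of mirror descent with player-specific constant rates. In~\cite{KKB} and~\cite{KKDB}, Krichene et al.\ give convergence rates for mirror descent with population-specific decreasing rates, in the second paper for stochastic losses and exact power laws. The usual way to combine different decreasing sequences is an undiscounted regret bound, which needs a Bregman divergence that is bounded on the simplex. The Kullback--Leibler divergence is not, and Orabona and P\'al show in~\cite{OP} that such regret bounds can then fail against an adversary. This leaves open what happens when the losses are generated by one fixed convex potential.

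Exponential lower bounds are known in finite potential games. In~\cite{PPSC}, Panageas et al.\ prove one for fictitious play, and in~\cite{APPS}, Anagnostides et al.\ prove one for multiplicative weights and other regularized leader algorithms. Their potentials are multilinear and not convex. For a convex potential and a common sequence of order $t^{-\alpha}$, $0<\alpha<1$, the bound~\eqref{eq:kdb} excludes such behavior.

We will show that heterogeneous learning rates bring it back. Let $K\ge2$ groups use non-increasing sequences of orders $t^{-\alpha_k}$, and let $\sigma=\sum_k\alpha_k$. Let $\Ecal(T)$ be the largest potential gap at iteration $T$ over normalized games with at most $T$ bundles per population. For \emph{every} family of step-decay sequences whose steps are separated in time (Definition~\ref{def:stag}), we prove
\begin{equation}\label{eq:main}
\begin{aligned}
T^{\sigma-1}(\log T)^{-C}&\le\Ecal(T)\le C\,T^{\sigma-1}\log T &&\text{if }\sigma<1,\\
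(\log T)^{-C}&\le\Ecal(T)\le C/\log T &&\text{if }\sigma\ge1.
\end{aligned}
\end{equation}
For exact power laws the rate is governed by the largest exponent. Here the exponents add up. To our knowledge, this is the first lower bound that separates heterogeneous from common learning rates in these games.

Sections~\ref{sec:model} and~\ref{sec:learning} define the model, and Section~\ref{sec:upper} gives the upper bounds. In Section~\ref{sec:relay} we construct a chain of populations that pass a delay from one to the next, in such a way that every reduction of any group's rate can lengthen the delay. In Section~\ref{sec:lower} we analyze Hedge on this game and prove the lower bound.

\section{The congestion game model}\label{sec:model}

There are finitely many resources $r$ and finitely many populations $j$. Population $j$ has mass $m_j>0$ and a set $\Pcal_j$ of bundles, each of which is a set of resources. A profile $\mu=(\mu^j)_j$ consists of one distribution on each $\Pcal_j$. It determines the loads, the losses and the potential
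\[
\phi_r(\mu)=\sum_jm_j\sum_{p\in\Pcal_j:\,r\in p}\mu^j_p,\qquad
\ell^j_p(\mu)=\sum_{r\in p}c_r(\phi_r(\mu)),\qquad
V(\mu)=\sum_r\int_0^{\phi_r(\mu)}c_r(u)\,du .
\]
To compare rates across games, we fix the scale.

\begin{assumption}\label{ass:game}
The game is \emph{normalized}: $\sum_jm_j\le1$, each $c_r\colon[0,1]\to\mathbb R_+$ is non-decreasing and $L_r$-Lipschitz, and every bundle $p$ satisfies $\sum_{r\in p}c_r(1)\le1$ and $\sum_{r\in p}L_r\le1$.
\end{assumption}

The potential is convex, takes values in $[0,1]$, and satisfies $\nabla_{\mu^j}V=m_j\ell^j$. Its minimizers are the Nash equilibria, see~\cite[Theorem~1]{KDB}. By convexity,
\begin{equation}\label{eq:nashgap}
V(\mu)-V^\star\le\sum_jm_j\Big(\ip{\mu^j}{\ell^j(\mu)}-\min_p\ell^j_p(\mu)\Big).
\end{equation}
A lower bound on the potential gap is therefore also a lower bound on what the players could gain by deviating. We write $D_V(\pi,\mu)=V(\pi)-V(\mu)-\ip{\nabla V(\mu)}{\pi-\mu}$, and record two standard estimates.

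\begin{lemma}\label{lem:smooth}
For all profiles $\pi,\mu$, we have $\frac12\|\ell(\pi)-\ell(\mu)\|_\infty^2\le D_V(\pi,\mu)\le\sum_jm_j\KL(\pi^j\|\mu^j)$.
\end{lemma}

\begin{proof}
Let $\phi=\phi(\mu)$ and $\phi'=\phi(\pi)$. Then $D_V(\pi,\mu)=\sum_r\int_{\phi_r}^{\phi'_r}(c_r(u)-c_r(\phi_r))\,du$. Terms with $L_r=0$ vanish. Each other term lies between $|c_r(\phi'_r)-c_r(\phi_r)|^2/(2L_r)$ and $L_r|\phi'_r-\phi_r|^2/2$. The first inequality follows from the Cauchy--Schwarz inequality on each bundle. For the second, let $y=\sum_jm_j\|\pi^j-\mu^j\|_1$. Both $\max_r|\phi'_r-\phi_r|$ and $\sum_rL_r|\phi'_r-\phi_r|$ are at most $y$. Thus $D_V(\pi,\mu)\le y^2/2\le\frac12\sum_jm_j\|\pi^j-\mu^j\|_1^2$, and Pinsker's inequality concludes.
\end{proof}

\section{Online learning with heterogeneous rates}\label{sec:learning}

\subsection{The Hedge algorithm}
Each population $j$ belongs to a \emph{group} $k(j)\in\{1,\dots,K\}$, and group $k$ has a \emph{schedule} of learning rates $(\gamma^k_t)_{t\ge1}$. The profile $\mu_1$ is uniform, and
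\begin{equation}\label{eq:hedge}
\mu^j_{t+1,p}\ \propto\ \mu^j_{t,p}\exp\big(-\gamma^{k(j)}_t\ell^j_p(\mu_t)\big).
\end{equation}
For $K=1$ this is the discounted Hedge dynamics of~\cite{KDB}, with loss bound $1$. For any $K$, the average discounted regret of each population is at most~\eqref{eq:kdb}, evaluated with its own schedule.

\begin{assumption}\label{ass:rates}
Each schedule is non-increasing, takes values in $(0,1]$, and satisfies $\gamma^k_t\asymp t^{-\alpha_k}$, where $1>\alpha_1\ge\dots\ge\alpha_K>0$. We set $\sigma=\sum_k\alpha_k$ and $\beta=\min(\sigma,1)$.
\end{assumption}

Both assumptions are in force throughout. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the schedules. We extend sequences to real $t\ge1$ by $\gamma_t=\gamma_{\lfloor t\rfloor}$, and set $\Gamma^k(t)=\int_1^t\gamma^k_u\,du$. Thus $\Gamma^k(t)=\sum_{u<t}\gamma^k_u$ for integer $t$, and $\Gamma^k(t)\asymp t^{1-\alpha_k}$ for $t\ge2$.

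\subsection{Staggered schedules}\label{sec:examples}

\begin{definition}[Staggered schedules]\label{def:stag}
A \emph{cut} is a pair $(k,t)$, with $t$ an integer, such that $\gamma^k_t<\gamma^k_{t-1}$. The schedules are \emph{staggered with exponent $a\ge0$} if $K\ge2$ and there is $c_0>0$ such that, for all large real $t$, at most one cut occurs in the interval
\[
J_t=\big[t,\ t+c_0\,t/(\log t)^a\big].
\]
\end{definition}

Our first example is the pair
\begin{equation}\label{eq:halving}
\gamma^1_t=2^{-\lfloor\log_4t\rfloor},\qquad\gamma^2_t=2^{-\lfloor\log_4(2t)\rfloor}.
\end{equation}
Both schedules are within a factor $2$ of $1/\sqrt t$. The two groups take turns halving their rates at the powers of $2$, so the pair is staggered with exponent $0$.

For a second example, fix $K\ge2$, the exponents $\alpha_k$, and any $a>0$. Let $s_i=\lceil\exp(i^{1/(a+1)})\rceil$. All rates start at $1$, and at time $s_i$ the group $k\equiv i\pmod K$ resets its rate to $s_i^{-\alpha_k}$. For large $i$ we have $s_{i+1}/s_i-1\asymp(\log s_i)^{-a}$. Hence these schedules are staggered with exponent $a$, and
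\begin{equation}\label{eq:close}
\gamma^k_t=t^{-\alpha_k}\big(1+O((\log t)^{-a})\big).
\end{equation}

\section{Upper bounds on the convergence rate}\label{sec:upper}

The next proposition gives the upper bounds, and it is also a tool in the lower bound. Its one-step inequality is the usual one for mirror descent on a smooth function~\cite{BDX,CL}. A product of step sizes plays a similar role in the analysis of AdaGrad in~\cite{LNEN}.

\begin{proposition}\label{prop:weighted}
Along any trajectory of~\eqref{eq:hedge} with full support, $V(\mu_t)$ is non-increasing. Moreover, let $(w_t)$ be a positive sequence such that $w_t/\gamma^k_t$ is non-increasing for every $k$, for instance $w_t=\prod_k\gamma^k_t$. Then for every profile $\pi$ and all $s<t$,
\begin{equation}\label{eq:weighted}
\sum_{u=s}^{t-1}w_u\big[V(\mu_{u+1})-V(\pi)+D_V(\pi,\mu_u)\big]\le w_s\sum_j\frac{m_j}{\gamma^{k(j)}_s}\KL(\pi^j\|\mu^j_s).
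\end{equation}
\end{proposition}

\begin{proof}
The bracket equals $\sum_jm_j\ip{\ell^j(\mu_u)}{\mu^j_{u+1}-\pi^j}+D_V(\mu_{u+1},\mu_u)$. The update~\eqref{eq:hedge} gives
\[
\gamma^{k(j)}_u\ip{\ell^j(\mu_u)}{\mu^j_{u+1}-\pi^j}=\KL(\pi^j\|\mu^j_u)-\KL(\pi^j\|\mu^j_{u+1})-\KL(\mu^j_{u+1}\|\mu^j_u).
\]
By Lemma~\ref{lem:smooth} and $\gamma^k_u\le1$, the bracket is thus at most
\[
\sum_j\frac{m_j}{\gamma^{k(j)}_u}\big[\KL(\pi^j\|\mu^j_u)-\KL(\pi^j\|\mu^j_{u+1})\big].
\]
Taking $\pi=\mu_u$ proves monotonicity. For~\eqref{eq:weighted}, multiply by $w_u$ and sum, using $w_u/\gamma^k_u\ge w_{u+1}/\gamma^k_{u+1}$.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that each population has at most $P$ bundles, and let $T\ge2$. The schedules need not be staggered.
\begin{enumerate}[(i)]
\item If $\gamma^1_t/\gamma^k_t$ is non-increasing for every $k$, as for a common schedule or for exact power laws, then $V(\mu_T)-V^\star\lesssim T^{\alpha_1-1}\log P$.
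\item If $\sigma<1$, then $V(\mu_T)-V^\star\lesssim T^{\sigma-1}\log P$.
\item For every $\sigma$, if $T\ge P$, then $V(\mu_T)-V^\star\lesssim1/\log T$.
\end{enumerate}
\end{theorem}

\begin{proof}
In~\eqref{eq:weighted}, let $s=1$ and let $\pi$ be an equilibrium. By monotonicity, $V(\mu_T)-V^\star\lesssim\log P/\sum_{u<T}w_u$. Take $w=\gamma^1$ for (i) and $w=\prod_k\gamma^k$ for (ii). Part (iii) is proved in Appendix~\ref{app:log}.
\end{proof}

Part (ii) pays for every cut of every group. We now construct a game in which this cost is really incurred.

\section{The relay game}\label{sec:relay}

We first describe the mechanism informally. A population that has long found a move costly holds large log-odds against it. If the move becomes cheap, the population adopts it only after a delay proportional to these log-odds divided by its current learning rate. In our game, while population $j$ works off its log-odds, population $j+1$ accumulates log-odds from an opposite loss difference of the same size. The delay is thus handed down a chain. It is multiplied whenever the group that holds it makes a cut, and we assign populations to groups so that it is held by the group about to cut.

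Delays caused by accumulated losses, and an initial gadget that steers the uniform start, also appear in~\cite{APPS}, which builds on~\cite{PPSC}. The motion of mirror descent through a sequence of minimizers on faces is familiar from~\cite{Ber,PF}. Banded quadratics whose coordinates are activated one at a time go back to Nesterov~\cite{Nes}. What is new here is the transfer of the delay between groups, with negligible loss, under a convex potential.

From now on the schedules are staggered with exponent $a$, and $T$ is sufficiently large. We set
\[
n=\lceil(\log T)^{a+2}\rceil,\quad Z=4n^2,\quad\epsilon=n^{-4},\quad\theta=n^{-9},\quad q=4n^{24},\quad m=n^{-37},\quad\nu=n^{-40}.
\]
Let $\delta=1/\lceil C_0(\log T)^a\rceil$, where $C_0$ is a large constant fixed in Lemma~\ref{lem:time}. Let $t_*$ be the least integer such that $\delta\,\Gamma^1(t_*)\ge n^{60}$, and put $b=\delta\,\Gamma^1(t_*)$. Then $b\asymp n^{60}$ and $\nu b\asymp n^{20}$. Also $t_*\to\infty$ and $t_*=(\log T)^{O(1)}$, so $t_*<T$. We have not optimized the exponents.

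\subsection{A virtual schedule}
The chain will behave as if all its populations used one schedule, which decays like $t^{-\beta}$.

\begin{lemma}\label{lem:virtual}
There is a non-increasing sequence $(v_t)$ such that:
\begin{enumerate}[(i)]
\item $v_t=\gamma^1_t$ for $t\le t_*$, and $v_t\asymp v_{t_*}(t/t_*)^{-\beta}$ for $t\ge t_*/2$;
\item for every $t\ge t_*/2$, one of the schedules is proportional to $v$ on $J_t$.
\end{enumerate}
In particular, $v_{2t}\asymp v_t$ and $v_t\lesssim\gamma^1_t\lesssim\gamma^k_t$ for all $t$ and $k$.
\end{lemma}

\begin{proof}
Let $\bar v_t=\gamma^1_{t_*}(t/t_*)^{-\beta}$, and define $v_t$ for integers $t>t_*$ as follows. If there is a cut $(k,t)$ and $v_{t-1}\ge\bar v_t$, we \emph{copy} the cut by setting $v_t=v_{t-1}\gamma^k_t/\gamma^k_{t-1}$. Otherwise we set $v_t=v_{t-1}$.

Since $\gamma^k_t/\gamma^k_{t-1}\gtrsim1$ and $\bar v$ decreases, $v_t\gtrsim\bar v_t$ for $t\ge t_*$. Conversely, let $s$ be the time of the last cut in $(t_*,t]$ that was not copied, or $s=t_*$ if there is none. Then $v_s\le\bar v_s$, and
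\[
v_t=v_s\prod_k\frac{\gamma^k_t}{\gamma^k_s}\lesssim\bar v_s\,(t/s)^{-\sigma}\le\bar v_t .
\]
On $[t_*/2,t_*]$, part (i) is immediate. For (ii), recall that $J_t$ contains at most one cut. If $v$ drops there, it is proportional on $J_t$ to the schedule that made the cut. Otherwise $v$ is constant on $J_t$, and so is some schedule, because $K\ge2$. The last assertion follows from (i) and $\beta\ge\alpha_1$.
\end{proof}

\subsection{The timetable}
Let $S(t)=\int_1^tv_u\,du$, which is unbounded since $\beta\le1$. We define the time $t_j$ at which population $j$ is meant to move, and the size $\lambda_j$ of the loss difference that drives it. Put $t_j=1$ for $j\le0$, and for $j\ge1$,
\[
\lambda_j=2^{-\lfloor(1-\beta)\log_2\max(1,\,t_{j-1}/t_*)\rfloor},\qquad S(t_j)=S(t_{j-1})+b/\lambda_j .
\]
Let $N$ be the least index such that $t_{N-2}\ge T$.

\begin{lemma}\label{lem:time}
If $C_0$ is large enough, the following hold.
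\begin{enumerate}[(i)]
\item $\lambda_1=1$, and $\eta_j:=\lambda_{j+1}/\lambda_j\in\{1,\frac12\}$ for all $j$. Moreover $N=O((\log T)^{a+1})$, $N\le n$, $t_N\le8T$ and $\lambda_N\ge T^{\beta-1}$.
\item For $1\le j\le N$ there are a group $k(j)$ and a number $\kappa_j$ such that $\gamma^{k(j)}=\kappa_jv$ on $[t_{j-4},t_{j+1}]$. We have $k(1)=1$, $\kappa_1=1$, and $\kappa_j\gtrsim t_j^{\alpha_1-\alpha_{k(j)}}\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $1\le j\le1/\delta$ we have $\lambda_j=1$ and $S(t_j)=jb$, so $t_{1/\delta}=t_*$. Suppose that $t_{j-1}\ge t_*/2$. Since $b\asymp\delta t_*v_{t_*}$, Lemma~\ref{lem:virtual} gives $b/\lambda_j\asymp\delta t_{j-1}v_{t_{j-1}}$, with constants independent of $C_0$. For large $C_0$ it follows that
\[
t_j-t_{j-1}\asymp\delta t_{j-1}\qquad\text{and}\qquad t_j\le2t_{j-1}.
\]
This gives $\eta_j\in\{1,\frac12\}$, $N=O(\delta^{-1}\log T)$, $t_N\le8T$, and $\lambda_N\ge(4T/t_*)^{\beta-1}\ge T^{\beta-1}$.

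For (ii), take $k(j)=1$ if $j+1\le1/\delta$. Otherwise $S(t_{j-4})\ge(1-4\delta)S(t_*)\ge S(t_*/2)$. Hence $t_*/2\le t_{j-4}\le T$ and $t_{j+1}\le(1+O(\delta))t_{j-4}$. For large $C_0$, the interval $[t_{j-4},t_{j+1}]$ lies in $J_{t_{j-4}}$, and Lemma~\ref{lem:virtual}(ii) provides $k(j)$. Finally, $\kappa_j=\gamma^{k(j)}_{t_j}/v_{t_j}\gtrsim\gamma^{k(j)}_{t_j}/\gamma^1_{t_j}$.
\end{proof}

\subsection{Games with two moves}
It is convenient to allow fractional use of resources. In a \emph{two-move game}, each population chooses between moves $0$ and $1$, and each move uses each resource with a weight in $\{0,1/q,\dots,1\}$. Loads, losses, and the sums over bundles in Assumption~\ref{ass:game} are computed with these weights.

\begin{lemma}\label{lem:copies}
A normalized two-move game can be simulated by a normalized congestion game in which each move is replaced by $q$ bundles. Call a profile \emph{balanced} if it gives equal probability to the bundles of each move. On balanced profiles, the two games have the same losses, potential and Kullback--Leibler divergences, and~\eqref{eq:hedge} keeps balanced profiles balanced.
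\end{lemma}

\begin{proof}
Replace resource $r$ by copies $(r,s)$, $s\in\mathbb Z/q\mathbb Z$, each with cost $c_r/q$. Index the bundles of a move by $s\in\mathbb Z/q\mathbb Z$. If the move has weight $u/q$ on $r$, its bundle $s$ contains $(r,s+1),\dots,(r,s+u)$. Add a private resource of cost zero to each bundle, so that bundles are distinct. Each copy of $r$ lies in exactly $u$ of the $q$ bundles. Under a balanced profile it therefore has the load of $r$, and all the claims follow.
\end{proof}

If a fraction $x_j$ of population $j$ plays move $1$, we call $B_j=\log\frac{1-x_j}{x_j}$ its \emph{log-odds}. Hedge then reads $B_j(1)=0$ and $B_j(t+1)=B_j(t)+\gamma^{k(j)}_t(\ell^j_1-\ell^j_0)(\mu_t)$.

\subsection{The chain}
The chain consists of populations $1,\dots,N$. Each has mass $m$, and population $j$ belongs to the group $k(j)$ of Lemma~\ref{lem:time}. Write $z_j=Zx_j\in[0,Z]$ and $z_{N+1}=z_{N+2}=0$, and define
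\[
e_l(z)=1-z_l+(1+\eta_l)z_{l+1}-\eta_lz_{l+2}\quad(1\le l\le N),\qquad F(z)=\frac12\sum_{l=1}^N\lambda_le_l(z)^2 .
\]
For each $l$ there is a resource with cost $\phi\mapsto4Z\nu\lambda_l\phi/m$, whose slope is at most $16/n$. It is used by move $1$ of population $l$ with weight $\frac12$, by move $0$ of population $l+1$ with weight $\frac{1+\eta_l}2$, and by move $1$ of population $l+2$ with weight $\frac{\eta_l}2$, whenever these populations exist. Its load is a constant of size $O(m)$ minus $\frac m{2Z}e_l(z)$.

These resources thus contribute $\frac{m\nu}ZF(z)$ to the potential, plus an affine function of $x$ with coefficients $O(m\nu Z)$. We cancel the coefficient of each $x_j$ by giving one of the two moves a private resource of constant cost $O(\nu Z)$. The chain is then a normalized game with potential $\frac{m\nu}ZF(z)$ plus a constant. Its loss differences are $\ell^j_0-\ell^j_1=\nu g_j$, where
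\begin{equation}\label{eq:g}
g_j=-\frac{\partial F}{\partial z_j}=\lambda_je_j-(\lambda_{j-1}+\lambda_j)e_{j-1}+\lambda_{j-1}e_{j-2},
\end{equation}
with the conventions $e_0=e_{-1}=0$ and $\lambda_0=1$. Expanding~\eqref{eq:g}, and reading $z_0$ as $1$, we obtain
\begin{equation}\label{eq:gbounds}
|g_j|=O(\lambda_jZ)\quad(j\ge1),\qquad g_j=-\lambda_{j-1}z_{j-2}+O\Big(\lambda_j\max_{l\ge j-1}z_l\Big)\quad(j\ge2).
\end{equation}
Since $\lambda_l(1-e_l)=\lambda_l(z_l-z_{l+1})-\lambda_{l+1}(z_{l+1}-z_{l+2})$, summing twice gives
\begin{equation}\label{eq:inverse}
z_j=\sum_{l=j}^N\sum_{s=l}^N\frac{\lambda_s}{\lambda_l}\,(1-e_s).
\end{equation}

For $0\le i\le N$, let $z^{(i)}$ be the point at which $e_l=0$ for $l\le i$ and $e_l=1$ for $l>i$. By~\eqref{eq:inverse}, we have $1\le z^{(i)}_j\le n^2$ for $j\le i$, and $z^{(i)}_j=0$ for $j>i$. These points are therefore feasible, and $F(z^{(N)})=0$. At $z^{(i)}$, the only nonzero entries of $g$ are $g_{i+1}=\lambda_{i+1}$ and $g_{i+2}=-\lambda_{i+1}$. This is the handover described above.

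\subsection{The timer}
One more population, the \emph{timer}, brings the chain from the uniform profile to a neighborhood of $z^{(0)}$. It has mass $\frac12$ and belongs to group $1$. We write $\xi$ for the fraction of it that plays move $1$. This move uses a private resource of constant cost $\chi=n^7(\log3)/b$. We also add a resource, the \emph{gate}, with cost
\[
c_{\rm gate}(\phi)=\min\Big\{\zeta,\ \tfrac12\big(\phi-\tfrac1{8q}\big)^+\Big\},\qquad\zeta=n^7\nu .
\]
The gate is used by move $1$ of the timer with weight $1/q$, by move $1$ of population $1$ with weight $1$, and by move $1$ of populations $2,\dots,N$ with weight $\epsilon$.

The chain, the timer and the gate form the \emph{relay game}. It is normalized, and all its weights are multiples of $1/q$, so Lemma~\ref{lem:copies} turns it into a congestion game. When $\xi=0$, the load of the gate is at most $nm<\frac1{8q}$, and the gate contributes nothing to the potential. Comparing with the profile $\xi=0$, $z=z^{(N)}$, we see that every balanced profile satisfies
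\begin{equation}\label{eq:gap}
V-V^\star\ge\frac{m\nu}ZF(z)+\frac\chi2\,\xi .
\end{equation}

\section{Slow convergence of the Hedge algorithm}\label{sec:lower}

We now run Hedge on the relay game, starting from the uniform profile.

\subsection{The initial stage}

\begin{proposition}\label{prop:start}
There is an integer $\tau_0$ such that $\xi(t)>\frac15$ for $t<\tau_0$, the gate has cost zero for all $t\ge\tau_0$, and
\[
S(\tau_0)\le\epsilon b,\qquad B_1(\tau_0)=(1+O(\epsilon))\,\nu b,\qquad n\le B_j(\tau_0)\le O(\epsilon)\,\nu\kappa_jb\quad(2\le j\le N).
\]
\end{proposition}

\begin{proof}
The loss difference of the timer lies in $[\chi,\chi+\zeta/q]$, and $\zeta/q=O(\epsilon\chi)$. Its log-odds therefore increase in steps of size $O(\chi)$, and equal $(1+O(\epsilon))\chi\Gamma^1(t)$ at time $t$. Let $\tau_-$ and $\tau_0$ be the first times at which $\xi\le\frac14+\epsilon$ and $\xi\le\frac14-\epsilon$, respectively. At both times the log-odds are $\log3+O(\epsilon)$. Thus $\Gamma^1(\tau_-)$ and $\Gamma^1(\tau_0)$ both equal $(1+O(\epsilon))n^{-7}b$. In particular, $\tau_-\asymp\tau_0\le t_1\le t_*$ and $S(\tau_0)\le\epsilon b$.

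The load of the gate lies between $\frac\xi{2q}$ and $\frac\xi{2q}+nm$, and $\frac\epsilon{2q}\ge\max(2\zeta,nm)$. Hence the gate has cost $\zeta$ before $\tau_-$, and cost zero from $\tau_0$ on. By~\eqref{eq:gbounds}, $\nu|g_j|=O(\nu Z)=O(\epsilon\zeta/n)$. Summing the updates gives
\[
B_1(\tau_0)=(1+O(\epsilon))\,\zeta\,\Gamma^1(\tau_0)=(1+O(\epsilon))\,\nu b,
\]
and, for $j\ge2$,
\[
B_j(\tau_0)\asymp\epsilon\zeta\,\Gamma^{k(j)}(\tau_0)\asymp\epsilon\nu b\,\tau_0^{\alpha_1-\alpha_{k(j)}} .
\]
The last expression is at least of order $n^{16}$. It is $O(\epsilon\nu\kappa_jb)$ by Lemma~\ref{lem:time}(ii), since $\tau_0\le t_j$.
\end{proof}

From time $\tau_0$ on, populations $1,\dots,N$ follow the Hedge dynamics of the chain alone:
\begin{equation}\label{eq:dyn}
B_j(t+1)=B_j(t)-\nu\,\gamma^{k(j)}_tg_j(z(t)).
\end{equation}
In particular, Proposition~\ref{prop:weighted} applies to the chain from that time.

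\subsection{Propagation along the chain}
We say that population $j$ is \emph{dormant} when $B_j\ge n/2$. In that case $z_j\le\omega:=Ze^{-n/2}$. Since $n\ge(\log T)^2$, we have $\omega<\theta$ and $\omega T\to0$.

\begin{proposition}\label{prop:relay}
Population $N$ is dormant at all times $t$ with $\tau_0\le t\le T$.
\end{proposition}

\begin{proof}
Let $h_i=b/\lambda_{i+1}=S(t_{i+1})-S(t_i)$, so that $h_i\le h_{i+1}\le2h_i$. We construct integers $\tau_0<\tau_1<\dots<\tau_{N-1}$ such that the following hold for each $i$:
\begin{enumerate}[(A)]
\item $|S(\tau_i)-S(t_i)|\le2(i+1)n^{-2}h_i$;
\item $\theta\le z_j(\tau_i)\le Z/2$ for $1\le j\le i$;
\item $\big|B_{i+1}(\tau_i)/(\nu\kappa_{i+1}b)-1\big|\le(i+1)n^{-3}$;
\item $-i/4\le B_j(\tau_i)-B_j(\tau_0)\le i/4+\epsilon\nu\kappa_jb\,\mathbf 1_{\{j=i+2\}}$ for $j\ge i+2$.
\end{enumerate}
For $i=0$, they follow from Proposition~\ref{prop:start}. Suppose that they hold for some $i\le N-2$, and write $\tau=\tau_i$, $h=h_i$ and $\lambda=\lambda_{i+1}$, so that $\lambda h=b$. The implied constants below do not depend on $i$. Since $i+1\le n$, the errors in (A) and (C) are at most $2h/n$ and $n^{-2}$. By (C) and (D), all populations $j>i$ have $B_j(\tau)\ge3n/4$.

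Let $\tau'$ be the first integer with $S(\tau')\ge S(\tau)+\epsilon h/Z$. Since $v\le1$, we have $S(\tau')-S(\tau)\le2\epsilon h/Z$. Let $\tau_{i+1}$ be the first integer $t\ge\tau'$ such that
\begin{equation}\label{eq:stop}
z_{i+1}(t)\ge\theta\qquad\text{or}\qquad S(t)\ge S(\tau)+\tfrac32h .
\end{equation}
By (A), $[\tau,\tau_{i+1}]\subset[t_{i-1},t_{i+2}]$. This interval therefore contains at most $8T$ iterations, and by Lemma~\ref{lem:time}(ii),
\begin{equation}\label{eq:prop}
\gamma^{k(j)}=\kappa_jv\quad\text{on }[\tau,\tau_{i+1}],\qquad\text{for }i+1\le j\le\min(i+3,N).
\end{equation}

\smallskip\noindent\emph{Step 1: all populations $j>i$ are dormant on $[\tau,\tau']$.}
We use induction on time. By~\eqref{eq:gbounds}, \eqref{eq:dyn} and~\eqref{eq:prop}, for $j\in\{i+1,i+2\}$ and $t\in[\tau,\tau']$,
\begin{equation}\label{eq:short}
|B_j(t)-B_j(\tau)|\le\nu\kappa_j\cdot O(\lambda Z)\cdot2\epsilon h/Z=O(\epsilon)\,\nu\kappa_jb .
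\end{equation}
Together with (C), this keeps population $i+1$ dormant. As long as all populations $j>i$ are dormant, \eqref{eq:gbounds} gives $g_j\le O(\omega)$ for $j\ge i+2$. Each such $B_j$ therefore falls by at most $O(\omega T)$ in total, and these populations stay dormant too.

\smallskip\noindent\emph{Step 2: if $i\ge1$, then}
\begin{equation}\label{eq:settled}
F(z(t))\le F(z^{(i)})+n^{-8}\lambda\qquad\text{for all }t\ge\tau' .
\end{equation}
We first check that $\tau v_\tau\gtrsim h$. If $\tau\le t_*$, then $\tau v_\tau\gtrsim S(\tau)\ge h/4$, by (A) and $S(t_i)\ge h_{i-1}$. If $\tau>t_*$, then $\tau v_\tau\gtrsim b(\tau/t_*)^{1-\beta}\ge b/\lambda_i\ge h/2$, because $\tau\ge t_{i-1}$. Since $S(2\tau)-S(\tau)\asymp\tau v_\tau$, we conclude that $\tau'\le2\tau$. Hence $w_u=\prod_k\gamma^k_u$ satisfies $w_u\asymp w_\tau$ on $[\tau,\tau']$.

Now apply Proposition~\ref{prop:weighted} to the chain between $\tau$ and $\tau'$, with $\pi$ the balanced profile given by $z^{(i)}$. By (B), the divergence of a population $j\le i$ at time $\tau$ is at most $\log(Z/\theta)$. For $j>i$ it is at most $\log2$, because $z^{(i)}_j=0$ and $x_j(\tau)\le\frac12$. We also have
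\[
\gamma^k_\tau(\tau'-\tau)\gtrsim v_\tau(\tau'-\tau)\ge S(\tau')-S(\tau)\ge\epsilon h/Z .
\]
As the potential is non-increasing, for every $t\ge\tau'$ we obtain
\[
\frac{m\nu}Z\big(F(z(t))-F(z^{(i)})\big)\lesssim\frac{m\,n\log n}{\epsilon h/Z}.
\]
Thus $F(z(t))-F(z^{(i)})\lesssim\lambda Z^2n\log n/(\epsilon\nu b)\lesssim\lambda n^{-11}\log n$, which proves~\eqref{eq:settled}.

\smallskip\noindent\emph{Step 3: all populations $j\ge i+2$ are dormant on $[\tau',\tau_{i+1}]$, and on this interval}
\begin{equation}\label{eq:steady}
g_{i+1}=(1+O(\epsilon))\lambda,\qquad g_{i+2}=-(1+O(\epsilon))\lambda,\qquad\|z-z^{(i)}\|_\infty=O(n^{-2}).
\end{equation}
One iteration changes $B_{i+1}$ by $O(\nu Z)$. By Step~1 and~\eqref{eq:stop}, it follows that $z_{i+1}\le2\theta$ on the whole interval. We again use induction on time. Suppose that the populations $j\ge i+2$ are dormant up to a time $t$ in the interval. At time $t$ we then have $e_l=1+O(\theta)$ for $l>i$. If $i\ge1$, \eqref{eq:settled} gives
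\[
\sum_{l\le i}\lambda_le_l^2=2\big(F(z)-F(z^{(i)})\big)+\sum_{l>i}\lambda_l(1-e_l^2)\le2n^{-8}\lambda+O(n\theta\lambda)=O(\epsilon^2\lambda).
\]
Since $\lambda_l\ge\lambda$ for $l\le i$, we get $e_l=O(\epsilon)$ for these $l$. So for every $i\ge0$, we have $\|e(z)-e(z^{(i)})\|_\infty=O(\epsilon)$, and~\eqref{eq:steady} at time $t$ follows from~\eqref{eq:g} and~\eqref{eq:inverse}. In particular $g_{i+2}<0$. For $j\ge i+3$, \eqref{eq:gbounds} gives $g_j\le O(\omega)$. Hence no $B_j$ with $j\ge i+2$ falls by more than $O(\omega T)$ between $\tau$ and $t+1$, and the induction continues.

\smallskip\noindent\emph{Step 4: properties (A)--(D) hold for $i+1$.}
Let $s=(S(\tau_{i+1})-S(\tau))/h$, so that $s\le2$. We sum~\eqref{eq:dyn}, using~\eqref{eq:short} before $\tau'$, and~\eqref{eq:prop} and~\eqref{eq:steady} after $\tau'$. This gives
\begin{equation}\label{eq:transfer}
\frac{B_{i+1}(\tau_{i+1})}{\nu\kappa_{i+1}b}=\frac{B_{i+1}(\tau)}{\nu\kappa_{i+1}b}-s+O(\epsilon),\qquad
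\frac{B_{i+2}(\tau_{i+1})}{\nu\kappa_{i+2}b}=s+O(\epsilon).
\end{equation}
In the second identity we also used $B_{i+2}(\tau)=O(\epsilon)\nu\kappa_{i+2}b$, which follows from (D) and Proposition~\ref{prop:start}.

Since $z_{i+1}(\tau_{i+1})\le2\theta$, we have $B_{i+1}(\tau_{i+1})>0$. The first identity and (C) then force $s<\frac32$. So the first condition in~\eqref{eq:stop} holds, and $z_{i+1}(\tau_{i+1})\in[\theta,2\theta]$. With~\eqref{eq:steady}, this proves (B). It also shows that $B_{i+1}(\tau_{i+1})=O(\log n)$, and therefore
\[
s=\frac{B_{i+1}(\tau)}{\nu\kappa_{i+1}b}+O(\epsilon).
\]
Because $O(\epsilon)\le n^{-3}$, the second identity in~\eqref{eq:transfer} now proves (C). Moreover $|s-1|\le2n^{-2}$, which proves (A).

Finally, the populations $j\ge i+2$ are dormant on all of $[\tau,\tau_{i+1}]$. By~\eqref{eq:gbounds}, on this interval $|g_j|=O(\omega)$ for $j\ge i+4$, and $-O(\lambda\theta)\le g_{i+3}\le O(\omega)$. Thus $B_j$ changes by at most $\frac14$ for $j\ge i+4$. By~\eqref{eq:prop}, the change in $B_{i+3}$ lies between $-\frac14$ and $O(\theta)\nu\kappa_{i+3}b\le\epsilon\nu\kappa_{i+3}b$. This proves (D) and completes the induction.

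\smallskip
By Steps~1 and~3, population $N$ is dormant on $[\tau_0,\tau_{N-1}]$. By (A), $\tau_{N-1}\ge t_{N-2}\ge T$.
\end{proof}

\subsection{The lower bound}
We can now prove the main result.

\begin{theorem}\label{thm:lower}
Let the schedules satisfy Assumption~\ref{ass:rates} and be staggered with exponent $a$. Put $C=80(a+2)$. For every sufficiently large $T$, there are a normalized congestion game and an assignment of its populations to groups with the following properties. The game has $O((\log T)^{a+1})$ populations, at most $(\log T)^C$ bundles and resources, and piecewise linear costs. When Hedge starts from the uniform profile, every convex combination $\bar\mu$ of $\mu_1,\dots,\mu_T$ satisfies
\[
V(\bar\mu)-V^\star\ge\frac{T^{\min(\sigma,1)-1}}{(\log T)^C}.
\]
\end{theorem}

\begin{proof}
Take the relay game. It has $N+1$ populations, and $O(Nq)=O(n^{25})$ bundles and resources. At every time $t\le T$,
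\[
z_N\le\tfrac14+5Z\xi .
\]
This holds before $\tau_0$ because $\xi>\frac15$, and from $\tau_0$ on by Proposition~\ref{prop:relay}. The inequality is linear, so the balanced profile $\bar\mu$ satisfies it as well. At $\bar\mu$, therefore, either $\xi\ge\frac1{20Z}$ or $z_N\le\frac12$. In the second case $F\ge\frac12\lambda_N(1-z_N)^2\ge\frac18T^{\beta-1}$. By~\eqref{eq:gap},
\[
V(\bar\mu)-V^\star\ge\min\Big\{\frac\chi{40Z},\ \frac{m\nu}{8Z}T^{\beta-1}\Big\}\gtrsim n^{-79}\,T^{\beta-1}.\qedhere
\]
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove~\eqref{eq:main}, where the supremum defining $\Ecal(T)$ ranges also over the assignments of populations to groups. In particular, the exponent in Theorem~\ref{thm:upper}(ii) cannot be improved for any staggered family, whether one looks at the last iterate, the best iterate, or a Ces\`aro mean with arbitrary weights.

\subsection{Application to two families of schedules}
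We apply Theorem~\ref{thm:lower} to the examples of Section~\ref{sec:examples}.

\begin{corollary}\label{cor:exp}
Let two groups use the schedules~\eqref{eq:halving}. There is $c>0$ such that, for every large $M$, some normalized game with at most $M$ populations, and $M^{O(1)}$ bundles and resources, satisfies
\[
V(\mu_t)-V^\star\ge M^{-O(1)}\qquad\text{for all }t\le e^{cM}.
\]
If both groups instead use the same one of the two schedules, then $V(\mu_t)-V^\star=O(\log M/\sqrt t)$ in the same game.
\end{corollary}

\begin{proof}
Here $a=0$ and $\sigma=1$. Apply Theorem~\ref{thm:lower} with $T=\lceil e^{cM}\rceil$ and $c$ small, and Theorem~\ref{thm:upper}(i).
\end{proof}

Throughout this exponentially long period, every population has average discounted regret $O(\log(Mt)/\sqrt t)$ with respect to its own schedule. The next corollary shows that asymptotic agreement between the schedules does not restore a polynomial rate.

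\begin{corollary}\label{cor:close}
Let $0<\alpha<1$, $K\ge1/\alpha$ and $a>0$. There are $K$ non-increasing schedules, all of the form $t^{-\alpha}(1+O((\log t)^{-a}))$, for which $\Ecal(T)=(\log T)^{-\Theta(1)}$.
\end{corollary}

\begin{proof}
The schedules~\eqref{eq:close} with $\alpha_k=\alpha$ are staggered and have $\sigma\ge1$, so~\eqref{eq:main} applies.
\end{proof}

\section{Conclusion}
We determined, up to polylogarithmic factors, the worst-case convergence rate of discounted Hedge in non-atomic congestion games for every staggered family of schedules of polynomial order. The decay exponents of the groups add up, and once their sum reaches one, no polynomial rate holds uniformly over games. The common sequence assumed in~\cite{KDB} therefore cannot be replaced, in a bound such as~\eqref{eq:kdb}, by sequences that are only comparable or asymptotically equal.

Our hard game depends on the horizon, and we make no claim about the eventual rate in a single fixed game. The power of $\log T$ in the lower bound is also large. It remains open whether the rate $1/\log T$ of Theorem~\ref{thm:upper}(iii) is attained when $\sigma>1$.

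\begin{thebibliography}{99}

\bibitem{APPS} I.~Anagnostides, I.~Panageas, N.~Patris, and T.~Sandholm, \emph{(Doubly) exponential lower bounds for follow the regularized leader in potential games}, arXiv:2601.23248, 2026.

\bibitem{Ber} R.~Berthier, \emph{Incremental learning in diagonal linear networks}, J. Mach. Learn. Res., 24 (2023).

\bibitem{BDX} B.~Birnbaum, N.~R. Devanur, and L.~Xiao, \emph{Distributed algorithms via gradient descent for Fisher markets}, in ACM Conference on Electronic Commerce, 2011.

\bibitem{BEL} A.~Blum, E.~Even-Dar, and K.~Ligett, \emph{Routing without regret: on convergence to Nash equilibria of regret-minimizing algorithms in routing games}, in PODC, 2006.

\bibitem{CL} P.-A. Chen and C.-J. Lu, \emph{Generalized mirror descents in congestion games}, arXiv:1605.07774, 2016.

\bibitem{KKDB} S.~Krichene, W.~Krichene, R.~Dong, and A.~Bayen, \emph{Convergence of heterogeneous distributed learning in stochastic routing games}, in Allerton Conference on Communication, Control, and Computing, 2015.

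\bibitem{KDB} W.~Krichene, B.~Drigh\`es, and A.~M. Bayen, \emph{Learning Nash equilibria in congestion games}, arXiv:1408.0017, 2014. Published as \emph{Online learning of Nash equilibria in congestion games}, SIAM J. Control Optim., 53 (2015), pp.~1056--1081. Statement numbers refer to the arXiv version.

\bibitem{KKB} W.~Krichene, S.~Krichene, and A.~Bayen, \emph{Convergence of mirror descent dynamics in the routing game}, in European Control Conference, 2015, pp.~569--574.

\bibitem{LNEN} Z.~Liu, T.~D. Nguyen, A.~Ene, and H.~L. Nguyen, \emph{On the convergence of AdaGrad(Norm) on $\mathbb R^d$: beyond convexity, non-asymptotic rate and acceleration}, in ICLR, 2023.

\bibitem{Nes} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.

\bibitem{OP} F.~Orabona and D.~P\'al, \emph{Scale-free online learning}, Theoret. Comput. Sci., 716 (2018), pp.~50--69.

\bibitem{PPSC} I.~Panageas, N.~Patris, S.~Skoulakis, and V.~Cevher, \emph{Exponential lower bounds for fictitious play in potential games}, in NeurIPS, 2023.

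\bibitem{PF} S.~Pesme and N.~Flammarion, \emph{Saddle-to-saddle dynamics in diagonal linear networks}, in NeurIPS, 2023.

\end{thebibliography}

\appendix

\section{Proof of the logarithmic upper bound}\label{app:log}

We prove Theorem~\ref{thm:upper}(iii). The idea is that the losses are nearly constant on any time scale on which the potential barely decreases, and Hedge nearly best responds to nearly constant losses. Write
\[
G_t=V(\mu_t)-V^\star\le1,\qquad\ell_t=\ell(\mu_t),\qquad d_i=G_{2^i}-G_{2^{i+2}}\ge0,\qquad\rho=2^{\alpha_1-1}<1.
\]

Apply~\eqref{eq:weighted} with $s=2^i$, $t=4s$, $\pi=\mu_s$ and $w=\prod_k\gamma^k$. The right side vanishes, and $w_u\asymp w_s$ on $[s,4s]$. Hence $\sum_{u=s}^{4s-1}D_V(\mu_s,\mu_u)\lesssim s\,d_i$. By Lemma~\ref{lem:smooth} and the Cauchy--Schwarz inequality,
\[
2^{-i}\sum_{2^i\le u<2^{i+2}}\|\ell_u-\ell_{2^i}\|_\infty\lesssim\sqrt{d_i}.
\]
Averaging the triangle inequality over $2^{i+1}\le u<2^{i+2}$ gives $\|\ell_{2^{i+1}}-\ell_{2^i}\|_\infty\lesssim\sqrt{d_i}+\sqrt{d_{i+1}}$. Consequently, for integers $h>i$,
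\begin{equation}\label{eq:blocks}
2^{-i}\sum_{2^i\le u<2^{i+1}}\|\ell_u-\ell_{2^h}\|_\infty\lesssim\sum_{l=i}^h\sqrt{d_l}.
\end{equation}

Fix $t=2^h$ with $h\ge1$, and a population $j$ in group $k$. Let $\bar\ell^j=\sum_{u<t}\gamma^k_u\ell^j_u/\Gamma^k(t)$. Each $u\in[2^i,2^{i+1})$ has weight $O(2^{-i}\rho^{h-i})$ in this average, so~\eqref{eq:blocks} gives
\[
\|\bar\ell^j-\ell^j_t\|_\infty\lesssim\sum_{l\le h}\rho^{h-l}\sqrt{d_l}.
\]
The distribution $\mu^j_t$ is proportional to $\exp(-\Gamma^k(t)\bar\ell^j)$, so it minimizes $\ip{\cdot}{\bar\ell^j}$ minus the entropy divided by $\Gamma^k(t)$. Therefore $\ip{\mu^j_t}{\bar\ell^j}-\min_p\bar\ell^j_p\le\log P/\Gamma^k(t)\lesssim\rho^h\log P$. By~\eqref{eq:nashgap} and the Cauchy--Schwarz inequality,
\[
G_{2^h}^2\lesssim\rho^{2h}(\log P)^2+\sum_{l\le h}\rho^{h-l}d_l .
\]

We may assume that $T$ is large. Let $M\ge M_0:=\lceil\sqrt{\log T}\rceil$ be an integer, so that $\log P\le M^2$. We sum the last inequality over $2M<h\le3M$, and use $\sum_{l\ge M}d_l\le2G_{2^M}$ and $\sum_ld_l\le2$. This yields
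\[
M\,G_{2^{3M}}^2\lesssim G_{2^M}+\rho^M(1+M^4)\lesssim G_{2^M}+1/M .
\]
Thus $A(M)=1+MG_{2^M}$ satisfies $A(3M)\le C_1\sqrt{A(M)}$ for some constant $C_1\ge1$. By induction,
\[
A(3^iM_0)\le C_1^2(1+M_0)^{2^{-i}}.
\]
Take the largest $i$ such that $M:=3^iM_0\le\log_2T$. Then $M\asymp\log T$ and $3^i\gtrsim M_0$. Hence $2^i\gtrsim\log(1+M_0)$, and $A(M)=O(1)$. By monotonicity, $G_T\le G_{2^M}\le A(M)/M\lesssim1/\log T$. \qed

\end{document}
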